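\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\B{\mathcal{B}}
\def\A{\mathcal{A}}
\def\Z{\mathcal{Z}}

\begin{document}
\title[Generic second-order sufficiency in bilinear control]{Generic second-order sufficiency and the number of local solutions in the bilinear optimal control of a degenerate equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Degenerate parabolic equations; bilinear control; second-order conditions; genericity; shooting method.}

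\begin{abstract}
We consider a box-constrained control problem for a semilinear, possibly degenerate, parabolic equation with bounded data, a terminal target and a positive Tikhonov parameter. The control may be bilinear or additive. If the energy space embeds compactly in $L^2$, then for an open dense set of targets there are finitely many stationary controls, the optimal control is unique, and every local solution satisfies the second-order sufficient condition. It is enough to perturb the target at random in a finite-dimensional space, and we bound the mean number of stationary controls and the probability of a small coercivity constant. The proof rests on a well-posed shooting method in which each Fourier coefficient of the adjoint state is prescribed at its own time. For the bilinear problem in one dimension, compactness is also necessary for generic finiteness to hold for all data. For the Budyko--Sellers coefficient $\nu(1-x^2)$ with small $\nu$, the mean number of local solutions is at most $\exp(C\nu^{-1/2})$, and for suitable data this is sharp up to the constant $C$.
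\end{abstract}
\maketitle

\section{Introduction}
This paper describes the set of all local solutions of an optimal control problem for the equation
\begin{equation}\label{model}
\left\{
\begin{array}{rcll}
y_t-\operatorname{div}(a(x)\nabla y)&=&f(t,x,y)+v\,g(t,x,y)&\text{in }Q=(0,T)\times\Omega,\\
a\nabla y\cdot n&=&0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)&=&y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$ is bounded and open, $\omega\subset\Omega$ has positive measure, and the control $v$ acts on $\omega_T=(0,T)\times\omega$. The symmetric matrix $a$ is measurable. It is bounded and uniformly positive definite on compact subsets of $\Omega$, and may degenerate at the boundary. Given $\alpha>0$, real numbers $m<M$ and a target $\eta\in L^\infty(\Omega)$, the problem is
\begin{equation}\label{problem}
\min_{v\in\U}\ \J_\eta(v)=\frac12\|y(T)-\eta\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)},\qquad
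\U=\{v\in L^\infty(\omega_T):m\le v\le M\}.
\end{equation}
A \emph{local solution} is a local minimizer for the $L^\infty$-norm; every $L^2$-local minimizer is one. The model case is the \emph{bilinear} one, $f=0$ and $g=\chi_\omega y$.

Kenne, Djomegne and Zongo \cite{KDZ} studied the bilinear problem on $(-1,1)$ with a strongly degenerate coefficient. Using \cite{CT12}, they proved that a stationary control is a strict local minimizer if the second derivative of the cost is positive on the critical cone. Conditions of this kind are the standing hypothesis of the stability theory and numerical analysis of nonconvex control problems \cite{CT15}; see \cite{AT,ED} for other bilinear systems. They concern an unknown control and are hard to check. For elliptic problems there are a posteriori tests and quantitative criteria \cite{RW,ADH,FJ}, and it is known that tracking problems can have several global minimizers \cite{Pi,CH}. This leaves two questions for \eqref{problem}. Does the sufficient condition actually hold at the local solutions? How many local solutions are there?

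In finite dimension, second-order conditions are generic \cite{SR,DIL}; see \cite{BMN} for ordinary differential equations. In infinite dimension, the closest results that we know concern global minimizers. Generic linear perturbations of affine problems have strict bang-bang minimizers \cite{DW}. Mean field control problems have a unique and stable minimizer for an open dense set of initial conditions \cite{BC,CS}. The proof in \cite{CS} uses a uniqueness theorem of Lions--Malgrange type \cite{LM} for the optimality system, and Lemma \ref{observe} below is a quantitative form of that idea. The usual route to \emph{all} solutions of a nonlinear equation is the Sard--Smale theorem, as in \cite{FT}. It does not apply here, because the box constraints make the optimality system nondifferentiable. Moreover, the target is a function of $x$ alone, whereas the control depends on $(t,x)$.

We work under two assumptions. Let $V=H^1_a(\Omega)$ be the space of $\phi\in H^1_{\rm loc}(\Omega)$ for which $\|\phi\|_V^2=\int_\Omega(\phi^2+a\nabla\phi\cdot\nabla\phi)\,dx$ is finite.

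\begin{assumption}\label{A1}
The embedding $V\hookrightarrow L^2(\Omega)$ is compact.
\end{assumption}

\begin{assumption}\label{A2}
We have $y^0\in L^\infty(\Omega)$. The functions $f,g$ are measurable in $(t,x)$ and of class $C^2$ in $y$, and $g=0$ outside $\omega_T$. Together with their first two $y$-derivatives, they are bounded on $Q\times[-r,r]$ for every $r$. There is $c_0\ge0$ such that $y\,(f+vg)(t,x,y)\le c_0(1+y^2)$ for all $v\in[m,M]$.
\end{assumption}

\begin{remark}
The hypothesis on $a$ in \cite{KDZ} implies Assumption \ref{A1} \cite[Lemma 2.1]{KDZ}, so their problem is covered for all bounded $y^0$ and $\eta$. Additive controls, $g=\chi_\omega$, are covered as well.
\end{remark}

We obtain three results.
\begin{enumerate}[(1)]
\item Under these assumptions, the optimality system is equivalent to a finite-dimensional Lipschitz equation $\Gamma(s)=\xi$, whose right-hand side is a perturbation of the target (Theorem \ref{shoot}). Finite-dimensional reduction by contraction is classical \cite{AZ}. The new point is the form of the reduced equation. We obtain it by prescribing the $j$-th Fourier coefficient of the adjoint state at a time proportional to the $j$-th eigenvalue. No spectral gap and no smallness of the data are needed.
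\item Under the same assumptions, an open dense set of targets has finitely many stationary controls and a unique global minimizer, and all its local solutions satisfy the sufficient condition. Almost every perturbation of a given target in a suitable finite-dimensional space has these properties, with quantitative bounds (Theorem \ref{generic}).
\item For the bilinear problem on $(-1,1)$, generic finiteness holds for all data if and only if Assumption \ref{A1} holds (Corollary \ref{iff}). For $a=\nu(1-x^2)^\beta$ with $0\le\beta<2$ and small $\nu$, the mean number of local solutions under a random perturbation of fixed size is at most $\exp(C\nu^{-1/2})$. For one fixed choice of the other data and suitable targets, it is at least $\exp(c\nu^{-1/2})$ (Theorem \ref{count}).
\end{enumerate}
The case $\alpha=0$ is not treated.

Section \ref{S2} collects properties of the state and adjoint equations, and Section \ref{S3} solves the first-order system. Nondegenerate controls are studied in Section \ref{S4} and shown to be generic in Section \ref{S5}. Section \ref{S6} counts the local solutions. Both assumptions are in force until the end of Section \ref{S5}.

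\section{Well-posedness and regularity results}\label{S2}
We write $H=L^2(\Omega)$ and $F(y,v)=f(\cdot,y)+vg(\cdot,y)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ over $\Omega$, $Q$ or $\omega_T$, and functions on $\omega_T$ are extended by zero. We fix $R>0$ and equip $\U$ and
\[
\D_R=\{\eta\in L^\infty(\Omega):\|\eta\|_\infty\le R\}
\]
with the $L^2$-distance. A constant is \emph{structural} if it depends only on $T,\alpha,m,M,R,|\Omega|,\|y^0\|_\infty$ and the bounds in Assumption \ref{A2}. In particular, it does not depend on $a$.

\subsection{Existence and maximum principle results}
Let $A\ge0$ be the self-adjoint operator in $H$ given by the form $\int_\Omega a\nabla\phi\cdot\nabla\psi$ on $V$. This defines the boundary condition in \eqref{model}. Put $W=L^2(0,T;V)\cap H^1(0,T;V')$. By the Aubin--Lions lemma, $W$ embeds compactly in $L^2(Q)$.

For $c\in L^\infty(Q)$, $\phi\in L^2(Q)$ and $z(0)\in H$, the equation $z_t+Az=cz+\phi$ has a unique solution in $W$. The standard energy estimates give
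\begin{gather}
\|z\|_W+\|z\|_{C([0,T];H)}\le C(\|z(0)\|+\|\phi\|),\label{energy}\\
\|z(T)\|_V\le C\|\phi\|\quad\text{if }z(0)=0,\label{smooth}
\end{gather}
where $C$ depends only on $T$ and $\|c\|_\infty$.

\begin{lemma}\label{max}
Let $z\in W$ solve $z_t+Az=\phi\in L^2(Q)$, with $z\phi\le c(1+z^2)$ for a constant $c\ge0$. Then $|z|\le\max\{1,\|z(0)\|_\infty\}e^{2cT}$.
\end{lemma}
\begin{proof}
Put $k(t)=\max\{1,\|z(0)\|_\infty\}e^{2ct}$. Where $z>k$ we have $\phi-k'\le2c(z-k)$. Testing with $(z-k)^+$ and using Gronwall's lemma gives $z\le k$. The same applies to $-z$.
\end{proof}

Let $r_1=\max\{1,\|y^0\|_\infty\}e^{2c_0T}$, and let $\bar y$ denote the projection of $y$ onto $[-r_1,r_1]$. The function $F(\bar y,v)$ is Lipschitz in $y$ and still satisfies $yF(\bar y,v)\le c_0(1+y^2)$. By Lemma \ref{max}, every $v\in\U$ therefore has a unique bounded state $y\in W$, and $|y|\le r_1$. For $\eta\in\D_R$, the adjoint state solves
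\begin{equation}\label{adjoint}
-q_t+Aq=F_y(y,v)q,\qquad q(T)=y(T)-\eta .
\end{equation}
It satisfies $|q|\le r_2:=(r_1+R)e^{2c_1T}$, where $c_1$ bounds $|F_y|$ for $|y|\le r_1$ and $v\in[m,M]$. The usual computation \cite{KDZ,Tr} shows that the derivative of $\J_\eta$ along segments of $\U$ is represented by
\[
\nabla\J_\eta(v)=\alpha v+\sigma(v,\eta),\qquad \sigma(v,\eta)=g(y)q .
\]
Let $P$ be the projection of $\R$ onto $[m,M]$. A control $u\in\U$ is \emph{stationary} if $\langle\nabla\J_\eta(u),v-u\rangle\ge0$ for all $v\in\U$, that is, if
\begin{equation}\label{stat}
u=Pw,\qquad w=-\sigma(u,\eta)/\alpha .
\end{equation}
We denote the set of stationary controls by $\Sigma(\eta)$. It contains all local solutions.

Bounded subsets of $W\cap L^\infty(Q)$ are relatively compact in $L^2(Q)$, by the Aubin--Lions lemma on interior subdomains. Hence the direct method gives a minimizer of $\J_\eta$ on every nonempty closed convex subset of $\U$. Neither this fact nor the formula for $\nabla\J_\eta$ requires Assumption \ref{A1}.

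\subsection{Regularity results for the gradient}
Fix $(u,\eta)\in\U\times\D_R$, with state $y$ and adjoint state $q$. For $h\in L^2(\omega_T)$ and $\xi\in H$, consider
\begin{equation}\label{lin}
\left\{\begin{array}{rcll}
z_t+Az&=&F_yz+gh,&z(0)=0,\\
-p_t+Ap&=&F_yp+qF_{yy}z+qg_yh,\quad&p(T)=z(T)-\xi,
\end{array}\right.
\end{equation}
where the coefficients are evaluated at $(y,u)$. For $\xi=0$, write $z=z_h$ and define $Sh=z_h(T)$ and $\K h=gp+qg_yz$. Integration by parts gives $gp+qg_yz=\K h-S^*\xi$ for general $\xi$, and
\[
\langle\K h,k\rangle=\langle Sh,Sk\rangle+\int_Q q\big(F_{yy}z_hz_k+g_y(hz_k+kz_h)\big)\,dt\,dx .
\]
Thus $\K$ is self-adjoint. The second derivative of the cost is $\J_\eta''(u)h^2=\alpha\|h\|^2+\langle\K h,h\rangle$.

\begin{lemma}\label{secant}
The map $\sigma:\U\times\D_R\to L^2(\omega_T)$ is Lipschitz and has relatively compact range. Let $(v_n,\eta_n)$ and $(v_n',\eta_n')$ tend to $(u,\eta)$ in $\U\times\D_R$.
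\begin{enumerate}[(i)]
\item If $\rho_n\ne0$, $(v_n-v_n')/\rho_n\rightharpoonup h$ and $(\eta_n-\eta_n')/\rho_n\rightharpoonup\xi$, then
\[
\big(\sigma(v_n,\eta_n)-\sigma(v_n',\eta_n')\big)/\rho_n\to\K h-S^*\xi\quad\text{strongly in }L^2(\omega_T).
\]
\item If $\K_n$ is the operator attached to $(v_n,\eta_n)$ and $h_n\rightharpoonup h$, then $\K_nh_n\to\K h$ strongly. In particular, $\K$ is compact.
\end{enumerate}
\end{lemma}
\begin{proof}
The states and adjoint states are bounded in $W\cap L^\infty(Q)$, so the range is relatively compact.

Take two pairs $(v,\eta)$ and $(v',\eta')$, and put $h=v-v'$, $\xi=\eta-\eta'$, $z=y-y'$, $p=q-q'$. Write $[G]=\int_0^1G(y'+\tau z,v)\,d\tau$. Then $z(0)=0$, $p(T)=z(T)-\xi$, and
\begin{gather*}
z_t+Az=[F_y]z+g(y')h,\qquad -p_t+Ap=F_y(y,v)p+q'[F_{yy}]z+q'g_y(y')h,\\
\sigma(v,\eta)-\sigma(v',\eta')=g(y')p+q[g_y]z .
\end{gather*}
All coefficients are uniformly bounded. So \eqref{energy} gives $\|z\|_W+\|p\|_W\le C(\|h\|+\|\xi\|)$, and $\sigma$ is Lipschitz.

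In (i), the coefficients converge in measure to those of \eqref{lin}. The quotients $(z_n,p_n)/\rho_n$ are bounded in $W^2$, and every weak limit point solves \eqref{lin}. They therefore converge to its solution, weakly in $W^2$ and strongly in $L^2(Q)^2$. The last displayed identity gives (i). The same argument, applied to the systems \eqref{lin} at $(v_n,\eta_n)$, gives (ii).
\end{proof}

By (i) and the compactness of $\K$, we have $\sigma(v,\eta)-\sigma(u,\eta)=\K(v-u)+o(\|v-u\|)$ for $v\in\U$. Integrating along the segment from $u$ to $v$ gives
\begin{equation}\label{taylor}
\J_\eta(v)=\J_\eta(u)+\langle\nabla\J_\eta(u),v-u\rangle+\tfrac12\J_\eta''(u)(v-u)^2+o(\|v-u\|^2),\qquad v\in\U .
\end{equation}

\section{Resolution of the first-order optimality system}\label{S3}
Let $\bar q$ denote the projection of $q$ onto $[-r_2,r_2]$. Consider the truncated system
\begin{equation}\label{ham}
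y_t+Ay=F(\bar y,u),\qquad -q_t+Aq=F_y(\bar y,u)\bar q,\qquad u=P\big(-g(\bar y)\bar q/\alpha\big),\qquad y(0)=y^0 .
\end{equation}
If $(y,q)\in W^2$ is a solution and $y(T)-q(T)\in\D_R$, Lemma \ref{max} gives $\bar y=y$ and $\bar q=q$. So for $\eta\in\D_R$, the set $\Sigma(\eta)$ corresponds bijectively to the solutions of \eqref{ham} with $y(T)-q(T)=\eta$.

We fix a structural constant $K\ge1$ with two properties:
\begin{enumerate}[(a)]
\item the pair of right-hand sides in \eqref{ham} is a $K$-Lipschitz function of $(y,q)\in\R^2$;
\item the pair of right-hand sides in \eqref{lin} has modulus at most $K|(z,p)|$ wherever $|h|\le\frac2\alpha|gp+qg_yz|$.
\end{enumerate}
Let $(\varphi_j)$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\lambda_j$. A subscript $j$ denotes the corresponding Fourier coefficient. Put
\[
\kappa=8\pi K^2,\qquad t_j=\min\{T,\lambda_j/\kappa\},\qquad \Z q=\sum_jq_j(t_j)\varphi_j .
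\]
Let $\varepsilon_0\in(0,1)$ be a small structural constant, fixed in the two proofs below. A finite-dimensional space $E\subset L^\infty(\Omega)$, with the $L^2$ inner product and orthogonal projection $\Pi:H\to E$, is called \emph{fine} if
\begin{equation}\label{fine}
\|\phi-\Pi\phi\|\le\varepsilon_0\|\phi\|_V\qquad\text{for all }\phi\in V .
\end{equation}
By Assumption \ref{A1}, fine spaces exist. For instance, the polynomials up to a sufficiently large degree form one.

\begin{theorem}[Shooting at staggered times]\label{shoot}\
\begin{enumerate}[(i)]
\item For every $\zeta\in H$, system \eqref{ham} has exactly one solution $(y,q)\in W^2$ with $\Z q=\zeta$. It is a Lipschitz function of $\zeta$, with a structural constant.
\item Let $E$ be fine and $\eta\in L^\infty(\Omega)$. There are maps $\Gamma:E\to E$ and $\mathbf w:E\to L^2(\omega_T)$, Lipschitz with structural constants, with the following property. If $\xi\in E$ and $\eta+\xi\in\D_R$, then
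\[
s\mapsto P\mathbf w(s)\quad\text{is a bijection from }\{s\in E:\Gamma(s)=\xi\}\text{ onto }\Sigma(\eta+\xi).
\]
For these $s$, the function $\mathbf w(s)$ is the function $w$ of \eqref{stat}, and $\|s\|$ is bounded by a structural constant.
\end{enumerate}
\end{theorem}

We first record two inequalities for the weight $\varrho(t)=e^{-\kappa t^2/2}$ on $[0,T]$:
\begin{align}
\frac{\varrho(t)}{\varrho(\tau)}e^{-\lambda_j(t-\tau)}&\le e^{-\kappa(t-\tau)^2/2}&&\text{if }\tau\le t,\label{K1}\\
\frac{\varrho(t)}{\varrho(\tau)}e^{\lambda_j(t-\tau)}&\le e^{-\kappa(t-\tau)^2/2}&&\text{if $\tau$ lies between $t$ and $t_j$}.\label{K2}
\end{align}
The first follows from $t^2-\tau^2\ge(t-\tau)^2$. The left side of the second is $\exp\int_\tau^t(\lambda_j-\kappa r)\,dr$. If $t<\tau\le t_j$, then $\lambda_j-\kappa r\ge\kappa(\tau-r)$ on $(t,\tau)$. If $t_j\le\tau<t$, then $\lambda_j=\kappa t_j$, and $\lambda_j-\kappa r\le-\kappa(r-\tau)$ on $(\tau,t)$. This proves \eqref{K2}.

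By Young's inequality, an integral operator on $L^2(0,T)$ whose kernel is bounded by $e^{-\kappa(t-\tau)^2/2}$ has norm at most
\begin{equation}\label{young}
\sqrt{2\pi/\kappa}=1/(2K).
\end{equation}

\begin{lemma}\label{observe}
Let $E$ be fine. Let $z,p\in W$ satisfy $z_t+Az=\phi$ and $-p_t+Ap=\psi$, with
\[
|(\phi,\psi)|\le K|(z,p)|\ \text{ a.e. in }Q,\qquad z(0)=0,\qquad p(T)=z(T).
\]
Then $\|(z,p)\|\le C\|\Pi z(T)\|$, with $C$ structural.
\end{lemma}
\begin{proof}
We use the representations
\[
z_j(t)=\begin{cases}\int_0^te^{\lambda_j(\tau-t)}\phi_j(\tau)\,d\tau,&t\le t_j,\\[2pt]
e^{\lambda_j(T-t)}z_j(T)-\int_t^Te^{\lambda_j(\tau-t)}\phi_j(\tau)\,d\tau,&t>t_j,\end{cases}
\]
and $p_j(t)=e^{-\lambda_j(T-t)}z_j(T)+\int_t^Te^{-\lambda_j(\tau-t)}\psi_j(\tau)\,d\tau$. Divide by $\varrho(t)$, and apply \eqref{K2} and \eqref{K1} with $t$ and $\tau$ exchanged. After summing over $j$, \eqref{young} gives
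\[
\|(z,p)/\varrho\|\le\frac1{2K}\|(\phi,\psi)/\varrho\|+C\|z(T)\|\le\frac12\|(z,p)/\varrho\|+C\|z(T)\| .
\]
Hence $\|(z,p)\|\le C\|z(T)\|$. By \eqref{smooth}, $\|z(T)\|_V\le C_1\|z(T)\|$ with $C_1$ structural. We require $\varepsilon_0C_1\le1/2$. Then \eqref{fine} gives $\|z(T)\|\le2\|\Pi z(T)\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shoot}]
\textbf{Step 1.} Let $\psi\in L^2(Q)$ and $\zeta\in H$. The problem $-p_t+Ap=\psi$, $\Z p=\zeta$ means that
\begin{equation}\label{rep}
p_j(t)=e^{\lambda_j(t-t_j)}\zeta_j+\int_t^{t_j}e^{\lambda_j(t-\tau)}\psi_j(\tau)\,d\tau .
\end{equation}
Since $\lambda_j(T-t_j)\le\kappa T^2$ for every $j$, we get
\begin{equation}\label{ends}
\|p(T)\|\le e^{\kappa T^2}\big(\|\zeta\|+\sqrt T\|\psi\|\big),\qquad \|\zeta\|\le\|p(T)\|+\sqrt T\|\psi\| .
\end{equation}
Thus the problem has a unique solution in $W$. Also $\Z p\in H$ for every solution $p\in W$ of the differential equation. By \eqref{K2} and \eqref{young},
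\[
\|\varrho p\|\le\|\varrho\psi\|/(2K)+\sqrt T\|\zeta\| .
\]
Similarly, by \eqref{K1}, the solution of $z_t+Az=\phi$, $z(0)=0$ satisfies $\|\varrho z\|\le\|\varrho\phi\|/(2K)$.

\textbf{Step 2.} Given $X\in L^2(Q)^2$, evaluate the right-hand sides of \eqref{ham} at $X$, and solve the two linear equations with $y(0)=y^0$ and $\Z q=\zeta$. By Step 1 and property (a), this map is a contraction of ratio $1/2$ for the norm $\|\varrho X\|$. Its fixed point $X(\zeta)$ satisfies $\|\varrho(X(\zeta)-X(\zeta'))\|\le2\sqrt T\|\zeta-\zeta'\|$. Together with \eqref{ends} and \eqref{energy}, this proves (i).

\textbf{Step 3.} For $(y,q)=X(\zeta)$, write
\[
y(T)-q(T)=-\zeta+\mathcal C(\zeta),\qquad\mathcal C(\zeta)=y(T)+(\zeta-q(T)).
\]
The function $\zeta-q(T)$ contains only modes with $\lambda_j<\kappa T$, and on these modes $\|\cdot\|_V\le\sqrt{1+\kappa T}\,\|\cdot\|$. So (i) and \eqref{smooth} give
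\[
\|\mathcal C(\zeta)-\mathcal C(\zeta')\|_V\le C_2\|\zeta-\zeta'\|
\]
with $C_2$ structural. We require $\varepsilon_0C_2\le1/2$. Then, for every $s\in E$, the equation
\[
\zeta=s+(1-\Pi)(\mathcal C(\zeta)-\eta)
\]
has a unique solution $\zeta(s)$, which is $2$-Lipschitz in $s$. This equation says exactly that $\Pi\zeta=s$ and $y(T)-q(T)-\eta\in E$. With $(y,q)=X(\zeta(s))$, define
\[
\Gamma(s)=y(T)-q(T)-\eta,\qquad \mathbf w(s)=-g(\bar y)\bar q/\alpha .
\]
The bijection follows from the observation after \eqref{ham}. Finally, if $\eta+\Gamma(s)\in\D_R$, then $|q(T)|\le r_1+R$, and \eqref{ends} bounds $\|\zeta(s)\|$, hence $\|s\|$.
\end{proof}

\section{Second-order optimality conditions at nondegenerate controls}\label{S4}
Let $u=Pw\in\Sigma(\eta)$, with $w$ as in \eqref{stat}. Define the subsets $\I=\{m<w<M\}$ and $\B=\{w=m\}\cup\{w=M\}$ of $\omega_T$. The gradient $\nabla\J_\eta(u)=\alpha(u-w)$ vanishes exactly on $\I\cup\B$. We do not assume that $\B$ is a null set. Put
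\[
\Theta(u)=\{\theta\in L^\infty(\omega_T):\chi_\I\le\theta\le\chi_{\I\cup\B}\},\qquad \mathcal H_\theta=\alpha+\sqrt\theta\,\K\sqrt\theta .
\]
The compact operators $\sqrt\theta\,\K\sqrt\theta$, $\theta\K$ and $\K\theta$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

\begin{definition}
Let $\gamma(u)=\inf\{|\mu|:\mu\in\operatorname{spec}\mathcal H_\theta,\ \theta\in\Theta(u)\}$. The control $u$ is \emph{nondegenerate} if $\gamma(u)>0$. Its \emph{index} $\iota(u)$ is then the number of negative eigenvalues of $\mathcal H_\theta$.
\end{definition}

The index does not depend on $\theta$, since $\mathcal H_\theta$ is invertible and norm continuous along segments of $\Theta(u)$.

\begin{theorem}\label{nondeg}
Let $\eta\in\D_R$.
\begin{enumerate}[(i)]
\item A nondegenerate $u\in\Sigma(\eta)$ is a local solution if and only if $\iota(u)=0$. In that case
\begin{equation}\label{ssc}
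\J_\eta''(u)h^2\ge\gamma(u)\|h\|^2\quad\text{for every $h$ that vanishes where }\nabla\J_\eta(u)\ne0,
\end{equation}
and $\J_\eta(v)\ge\J_\eta(u)+c\|v-u\|^2$ for some $c>0$ and all $v\in\U$ close to $u$ in $L^2$.
\item Suppose that all elements of $\Sigma(\eta)$ are nondegenerate. Then $\Sigma(\eta)$ is finite and $\sum_{u\in\Sigma(\eta)}(-1)^{\iota(u)}=1$. For $\eta'\in\D_R$ close to $\eta$, the set $\Sigma(\eta')$ has the same number of elements. They are nondegenerate, and they are Lipschitz functions of $\eta'$.
\end{enumerate}
\end{theorem}

The subspace in \eqref{ssc} contains the critical cone, so \eqref{ssc} implies the sufficient condition of \cite{KDZ}.

For the proof we use the normal map in the sense of Robinson \cite{Ro},
\[
\Phi_\eta(w)=w+\sigma(Pw,\eta)/\alpha,\qquad w\in L^2(\omega_T).
\]
Its zeros correspond bijectively to $\Sigma(\eta)$. By Lemma \ref{secant}, it differs from the identity by a continuous map with relatively compact range.

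\begin{lemma}\label{inject}
Let $u=Pw\in\Sigma(\eta)$ be nondegenerate, and put $L=1+\K\chi_\I/\alpha$. There are $\rho,C>0$ such that
\[
\|w_1-w_2\|\le C\big\|\tau\big(\Phi_{\eta'}(w_1)-\Phi_{\eta'}(w_2)\big)+(1-\tau)L(w_1-w_2)\big\|
\]
whenever $\tau\in[0,1]$, $\|w_i-w\|\le\rho$, $\eta'\in\D_R$ and $\|\eta'-\eta\|\le\rho$.
\end{lemma}
\begin{proof}
Otherwise there are $w_{1n},w_{2n}\to w$, $\eta_n\to\eta$ and $\tau_n\to\tau$ that violate the inequality with $C=n$. Put $k_n=(w_{1n}-w_{2n})/\|w_{1n}-w_{2n}\|$. We have
\[
Pw_{1n}-Pw_{2n}=\theta_n(w_{1n}-w_{2n}),\qquad\theta_n=\int_0^1\chi_{(m,M)}\big(w_{2n}+r(w_{1n}-w_{2n})\big)\,dr .
\]
Along a subsequence, $w_{in}\to w$ a.e., so $\theta_n\to1$ a.e.\ on $\I$ and $\theta_n\to0$ a.e.\ outside $\I\cup\B$. We may therefore assume that $\theta_n$ converges weakly-$*$ to some $\theta\in\Theta(u)$, that $k_n\rightharpoonup k$, and that $\theta_nk_n\rightharpoonup h$.

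By Lemma \ref{secant}, $\alpha k_n\to-\tau\K h-(1-\tau)\K\chi_\I k$ strongly. Hence $\|k\|=1$ and $h=\theta k$. So $\alpha k+\K\tilde\theta k=0$ with $\tilde\theta=\tau\theta+(1-\tau)\chi_\I\in\Theta(u)$, contrary to $\gamma(u)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nondeg}]
(i) Let $u$ be a local solution. By \eqref{taylor}, $\J_\eta''(u)h^2\ge0$ for bounded $h$ supported in $\{m+1/n\le u\le M-1/n\}$. By density this holds on $L^2(\I)$. Thus $\mathcal H_{\chi_\I}\ge0$ and $\iota(u)=0$.

Conversely, let $\iota(u)=0$. The choice $\theta=\chi_{\I\cup\B}$ gives \eqref{ssc}. Suppose that quadratic growth fails along $v_n=u+\rho_nh_n$, where $\rho_n\downarrow0$, $\|h_n\|=1$ and $h_n\rightharpoonup h$. By \eqref{taylor},
\[
\rho_n^{-1}\langle\nabla\J_\eta(u),h_n\rangle+\tfrac12\J_\eta''(u)h_n^2\le o(1).
\]
Since $\nabla\J_\eta(u)h_n\ge0$ a.e., it follows that $\nabla\J_\eta(u)h=0$ a.e.\ and $\limsup\J_\eta''(u)h_n^2\le0$. But $\K$ is compact, so $\J_\eta''(u)h_n^2\to\alpha(1-\|h\|^2)+\J_\eta''(u)h^2$, which is positive by \eqref{ssc}.

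(ii) The zeros of $\Phi_\eta$ form a compact set. They are isolated by Lemma \ref{inject}, hence finite in number. The same lemma gives an admissible homotopy from $\Phi_\eta$ to $L(\cdot-w)$ on a small ball around each zero $w$. By the Leray--Schauder index formula \cite[\S8]{De}, the degree on that ball is $(-1)^{\iota(u)}$. The degree on a large ball is $1$, because $\sigma$ is bounded. This proves the sum formula.

Let $\eta'$ be close to $\eta$. By compactness, all zeros of $\Phi_{\eta'}$ lie in the small balls, which we take disjoint. Since $\|\Phi_{\eta'}(\cdot)-\Phi_\eta(\cdot)\|\le C\|\eta'-\eta\|$, the degrees are unchanged, and each ball contains a zero. By Lemma \ref{inject} with $\tau=1$, this zero is unique and Lipschitz in $\eta'$.

Finally, suppose that $\eta_n\to\eta$ and that zeros $w_n\to w$ of $\Phi_{\eta_n}$ give degenerate controls $u_n$. Then $(\alpha-\mu_n)k_n+\K_n\theta_nk_n=0$ for some $\theta_n\in\Theta(u_n)$, $\mu_n\to0$ and unit vectors $k_n$. We pass to the limit as in Lemma \ref{inject}, now using Lemma \ref{secant}(ii). This gives $\alpha k+\K\theta k=0$ with $\|k\|=1$ and $\theta\in\Theta(u)$, a contradiction.
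\end{proof}

\section{Generic validity of the second-order sufficient conditions}\label{S5}
We call $\eta\in L^\infty(\Omega)$ \emph{regular} if its stationary controls are all nondegenerate and have pairwise distinct costs. This notion does not depend on $R$. Let $b_N$ be the volume of the unit ball of $\R^N$.

\begin{theorem}[Generic second-order sufficiency]\label{generic}
Let $\alpha>0$, and let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(i)]
\item The regular targets form an open dense subset of $L^\infty(\Omega)$. For a regular target, the number of stationary controls is finite and odd, the global minimizer is unique, and every local solution satisfies \eqref{ssc}.
\item Let $R>0$, let $E$ be a fine space of dimension $N$, and let $\eta\in L^\infty(\Omega)$. Put $E_\eta=\{\xi\in E:\|\eta+\xi\|_\infty<R\}$. Then $\eta+\xi$ is regular for almost every $\xi\in E_\eta$. There is a structural constant $C$ such that, for $0<\varepsilon\le\alpha/2$,
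\begin{gather}
\int_{E_\eta}\#\Sigma(\eta+\xi)\,d\xi\le C^Nb_N,\label{mean}\\
\big|\{\xi\in E_\eta:\gamma(u)<\varepsilon\text{ for some }u\in\Sigma(\eta+\xi)\}\big|\le C^Nb_N\,\varepsilon ,\label{tail}
\end{gather}
where $|\cdot|$ is outer Lebesgue measure on $E$.
\end{enumerate}
\end{theorem}

The proof needs one more lemma, which shows that a nearly degenerate control makes the Jacobian of $\Gamma$ small. Let $\Gamma$ and $\mathbf w$ be as in Theorem \ref{shoot}, and put $\mathbf u=P\mathbf w$. The set $D=\Gamma^{-1}(E_\eta)$ is open and lies in a ball of structural radius. By Rademacher's theorem for maps into a Hilbert space \cite[Chapter 6]{BL}, $\Gamma$, $\mathbf w$ and $\mathbf u$ are differentiable at almost every point of $D$.

\begin{lemma}\label{jac}
Let $s\in D$ be such a point, and suppose that $\gamma(\mathbf u(s))<\varepsilon\le\alpha/2$. Then $|\det\Gamma'(s)|\le C^N\varepsilon$, with $C$ structural.
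\end{lemma}
\begin{proof}
Put $u=\mathbf u(s)$ and $w=\mathbf w(s)$. For $\dot s\in E$, let $\dot u,\dot w,\dot\xi$ be the derivatives of $\mathbf u,\mathbf w,\Gamma$ in the direction $\dot s$. By Lemma \ref{secant}(i),
\begin{equation}\label{tangent}
\alpha\dot w=-\K\dot u+S^*\dot\xi .
\end{equation}
We take difference quotients of $\mathbf u=P\mathbf w$ from the right and from the left, along subsequences that converge a.e. This gives $\dot u=\dot w$ on $\I$, and $\dot u=0$ outside $\I\cup\B$. On $\B$, one of the two one-sided limits is $\max\{\dot w,0\}$ and the other is $\min\{\dot w,0\}$. Both equal $\dot u$, so $\dot u=\dot w=0$ there. Consequently
\begin{equation}\label{alltheta}
\dot u=\theta\dot w\qquad\text{for every }\theta\in\Theta(u).
\end{equation}

By hypothesis there are $\theta\in\Theta(u)$, $|\mu|<\varepsilon$ and $h\ne0$ with $(\alpha-\mu)h+\theta\K h=0$. From \eqref{alltheta} and \eqref{tangent},
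\[
(\alpha-\mu)\langle h,\dot w\rangle=-\langle\K h,\theta\dot w\rangle=-\langle h,\K\dot u\rangle=\alpha\langle h,\dot w\rangle-\langle Sh,\dot\xi\rangle .
\]
Therefore
\begin{equation}\label{pair}
|\langle\Pi Sh,\Gamma'(s)\dot s\rangle|=|\mu|\,|\langle h,\dot w\rangle|\le C\varepsilon\|h\|\,\|\dot s\|\qquad\text{for all }\dot s\in E .
\end{equation}
Let $(z,p)$ solve \eqref{lin} with this $h$ and $\xi=0$. Since $|h|\le\frac2\alpha|gp+qg_yz|$, property (b) of $K$ allows us to apply Lemma \ref{observe}. We obtain
\[
0<\|h\|\le C\|(z,p)\|\le C\|\Pi Sh\| .
\]
With \eqref{pair}, this shows that the smallest singular value of $\Gamma'(s)$ is at most $C\varepsilon$. The others are bounded by the Lipschitz constant of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
\textbf{Step 1.} The area formula for Lipschitz maps \cite[Chapter 3]{EG} states that
\[
\int_E\#\big(D'\cap\Gamma^{-1}(\xi)\big)\,d\xi=\int_{D'}|\det\Gamma'(s)|\,ds\qquad\text{for measurable }D'\subset E .
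\]
With $D'=D$ and Theorem \ref{shoot}, it gives \eqref{mean}. Next let $D'$ consist of the points of $D$ where $|\det\Gamma'|\le C^N\varepsilon$, together with the null set where one of the three maps is not differentiable. By Lemma \ref{jac}, $\Gamma(D')$ contains the set in \eqref{tail}, and \eqref{tail} follows.

\textbf{Step 2.} Let $E'\subset E_\eta$ be the set of $\xi$ for which all stationary controls are nondegenerate. It has full measure by \eqref{tail}, and it is open by Theorem \ref{nondeg}(ii). Locally on $E'$, the stationary controls form finitely many distinct Lipschitz branches $u_i(\xi)$, with states $y_i(\xi)$ and costs $j_i(\xi)$.

Put $u=u_i(\xi)$ and $u'=u_i(\xi')$. Stationarity of both controls gives
\[
0\le\langle\nabla\J_{\eta+\xi}(u),u'-u\rangle\le\langle\nabla\J_{\eta+\xi}(u)-\nabla\J_{\eta+\xi'}(u'),u'-u\rangle=O(\|\xi'-\xi\|^2).
\]
By \eqref{taylor}, $\J_{\eta+\xi}(u')-\J_{\eta+\xi}(u)=O(\|\xi'-\xi\|^2)$. Hence $j_i$ is of class $C^1$, with gradient $\Pi(\eta+\xi-y_i(T))$.

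For $i\ne k$, the gradient of $j_i-j_k$ is thus $\Pi(y_k(T)-y_i(T))$. It does not vanish, by Lemma \ref{observe} applied to the difference of the two solutions of \eqref{ham}. So $\{j_i=j_k\}$ is a null set. Countably many such neighborhoods cover $E'$, and (ii) is proved.

\textbf{Step 3.} Given $\eta$, apply (ii) with some $R>\|\eta\|_\infty$. This shows that the regular targets are dense. Openness and the remaining assertions of (i) follow from Theorem \ref{nondeg}, from the continuity of the costs along the branches, and from the fact that a global minimizer exists and is stationary.
\end{proof}

\section{The number of local solutions}\label{S6}
In this section the problem is bilinear and $\Omega=(-1,1)$. Assumption \ref{A1} is no longer imposed. For the lower bounds we fix
\begin{equation}\label{data}
\omega=\Omega,\qquad y^0=1,\qquad T=1,\qquad m=0,\qquad M=120,\qquad\alpha=8e^{2M}.
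\end{equation}
These numbers are not optimized; what matters is that they do not depend on $a$. An open interval $I$ with closure in $\Omega$ is \emph{slow} if some nonzero $\psi\in H^1_0(I)$ satisfies $\int_Ia\psi_x^2\le e^{-2M}\int_I\psi^2$.

\begin{theorem}\label{lower}
Take the data \eqref{data}, and suppose that $\Omega$ contains $5n$ disjoint slow intervals. Then there is $\eta$ with $\|\eta\|_\infty\le\alpha$ such that every target $\eta+\xi$ with $\|\xi\|_\infty\le1$ has at least $2^n$ local solutions. If there is an infinite sequence of disjoint slow intervals tending to an endpoint of $\Omega$, the same holds with uncountably many local solutions.
\end{theorem}

We place independent bistable cells side by side, in the spirit of the construction of stable layers in \cite{AMP}. We need two lemmas and the following consequence of the Cauchy--Schwarz inequality: for $-1\le l<r<1$ and $\phi\in V$,
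\begin{equation}\label{poincare}
\int_l^r|\phi-\phi(r)|^2\,dx\le\int_l^r\frac{x-l}{a(x)}\,dx\ \int_l^ra\phi_x^2\,dx .
\end{equation}

\begin{lemma}\label{profile}
Every slow interval $I$ carries a function $\phi\in H^1_0(I)$ with $0\le\phi\le1$, such that $120\phi^2>22$ on a set of positive measure, and
\[
-(a\phi_x)_x+11\phi-120\phi^3\le0\quad\text{weakly in }\Omega .
\]
\end{lemma}
\begin{proof}
Put $G(r)=\frac{11}2(r^+)^2-30(r^+)^4$. Let $\phi$ minimize $\mathcal E(\phi)=\int_I(\frac12a\phi_x^2+G(\phi))$ among $\phi\in H^1_0(I)$ with $0\le\phi\le1$. If $0\le\vartheta\in V$ and $\tau>0$, then
\[
\mathcal E(\phi)\le\mathcal E((\phi-\tau\vartheta)^+)\le\mathcal E(\phi-\tau\vartheta).
\]
Letting $\tau\downarrow0$ gives the differential inequality.

It remains to show that $\mathcal E(\phi)<0$, since then $G(\phi)<0$, that is $120\phi^2>22$, on a set of positive measure. We use Maz'ya's dyadic truncations \cite{Ma}. Take $\psi\ge0$ from the definition of a slow interval, and put
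\[
\psi_k=\min\{1,(2^{-k}\psi-1)^+\},\qquad \mathsf s=\sum_{k\in\mathbb Z}4^k|\{\psi>2^k\}|\in\big[\tfrac13\|\psi\|^2,\tfrac43\|\psi\|^2\big].
\]
Then $\sum4^k\int a(\psi_k)_x^2\le\int a\psi_x^2\le3\mathsf s$, $\sum4^k\int\psi_k^2\le\mathsf s$ and $\sum4^k\int\psi_k^4\ge\mathsf s/4$. Hence $\sum4^k\mathcal E(\psi_k)\le(\frac32+\frac{11}2-\frac{30}4)\mathsf s<0$, and some $\psi_k$ has negative energy.
\end{proof}

\begin{lemma}\label{insulate}
Let $I'$ be an interval. Suppose that each endpoint of $I'$ other than $\pm1$ is adjacent to a slow interval outside $I'$, and let $\hat I$ be the interval formed by $I'$ and these neighbors. Let $v\in\U$, and let $z\in W$ solve $z_t-(az_x)_x=vz$, with $0\le z\le e^M$. If $v\le\mu$ and $z(0)\le z_0$ on $\hat I$, for constants $\mu,z_0\ge0$, then $z\le e^{\mu t}(z_0+e^{-M})$ on $(0,1)\times I'$.
\end{lemma}
\begin{proof}
Define $\vartheta=0$ on $I'$. On a right neighbor $(l,r)$, put
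\[
\vartheta(x)=\int_l^x\frac{x'-l}{a(x')}\,dx'\Big/\int_l^r\frac{x'-l}{a(x')}\,dx',
\]
and proceed symmetrically on a left neighbor. The denominator is at least $e^{2M}$, by \eqref{poincare}. The flux $a\vartheta_x$ is continuous on $\hat I$, and $(a\vartheta_x)_x\le e^{-2M}$. So
\[
\hat z=e^{\mu t}\big(z_0+e^M(\vartheta+e^{-2M}t)\big)
\]
is a supersolution on $\hat I$. It dominates $z$ at $t=0$ and at the endpoints of $\hat I$ that lie in $\Omega$. Testing with $(z-\hat z)^+\chi_{\hat I}$ gives $z\le\hat z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Order the slow intervals and divide them into consecutive groups of five. In the $i$-th group, let $I_i$ be the middle interval, $\phi_i$ its function from Lemma \ref{profile}, and $Z_i$ the convex hull of the three middle intervals. Put $\Omega_0=\bigcup_iI_i$ and $\eta=\frac\alpha{100}\chi_{\Omega_0}$, and fix $\xi$ with $\|\xi\|_\infty\le1$. For any set $\A$ of indices, put $Z_\A=\bigcup_{i\in\A}Z_i$ and
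\[
\U_\A=\{v\in\U:\ v\ge120\phi_i^2-1\text{ for all }i\in\A,\quad v\le1\text{ for }x\notin Z_\A\}.
\]

\textbf{Step 1.} Let $v\in\U_\A$, let $y$ be its state, and put $w=-\sigma(v,\eta+\xi)/\alpha$. Let $\hat q$ solve the adjoint equation with $\hat q(1)=\chi_{\Omega_0}$. By comparison, $0\le y\le e^{Mt}$ and $0\le\hat q\le e^{M(1-t)}$. The function $q+\frac\alpha{100}\hat q$ solves the adjoint equation with terminal value $y(1)-\xi$, so it is bounded by $2e^Me^{M(1-t)}$. The choice of $\alpha$ gives
\[
|w-y\hat q/100|\le1/4 .
\]

For $i\in\A$, Lemma \ref{profile} shows that $e^{10t}\phi_i$ and $e^{10(1-t)}\phi_i$ are subsolutions for $y$ and $\hat q$. Thus $y\hat q\ge e^{10}\phi_i^2$. Since $e^{10}/100>120$,
\begin{equation}\label{high}
w\ge120\phi_i^2-1/4\qquad\text{for }i\in\A .
\end{equation}

For $i\notin\A$, we have $v\le1$ on the convex hull of the $i$-th group. We apply Lemma \ref{insulate} with $I'=Z_i$, enlarged until it meets the two outer intervals of the group, and with $\mu=z_0=1$. Used for $y$ and, after reversing time, for $\hat q$, it gives $y\hat q\le4e$ on $Z_i$.

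On each component of $\Omega\setminus\bigcup_iZ_i$, we apply the lemma to $\hat q$ with $\mu=M$ and $z_0=0$. This gives $y\hat q\le1$ there. Altogether,
\begin{equation}\label{low}
w\le1/2\qquad\text{for }x\notin Z_\A .
\end{equation}

\textbf{Step 2.} Let $u_\A$ minimize $\J_{\eta+\xi}$ on $\U_\A$. It is the pointwise projection of its own function $w$ onto the interval that defines $\U_\A$. By \eqref{high} and \eqref{low}, $u_\A\ge120\phi_i^2-1/4$ for $i\in\A$, and $u_\A\le1/2$ outside $Z_\A$. So every $v\in\U$ with $\|v-u_\A\|_\infty<1/2$ belongs to $\U_\A$, and $u_\A$ is a local solution of \eqref{problem}.

Finally, $u_\A>1$ on a subset of $(0,1)\times Z_i$ of positive measure if and only if $i\in\A$. Different sets $\A$ therefore give different controls.
\end{proof}

\begin{corollary}\label{iff}
Consider the bilinear problem with $\omega=\Omega=(-1,1)$ and $y^0=1$. The following are equivalent.
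\begin{enumerate}[(i)]
\item The embedding $H^1_a(\Omega)\hookrightarrow L^2(\Omega)$ is compact.
\item For all $T,\alpha>0$ and $m<M$, the targets with finitely many local solutions are dense in $L^\infty(\Omega)$.
\end{enumerate}
If (i) fails, there are $T,\alpha,m,M$ and a ball of targets each of which has uncountably many local solutions.
\end{corollary}
\begin{proof}
Theorem \ref{generic} shows that (i) implies (ii).

Suppose that for every $\Lambda$ there is $x_0\in(0,1)$ such that $\Lambda\|\phi\|^2\le\int a\phi_x^2$ for all $\phi\in V$ with compact support in $(x_0,1)$. We claim that the restriction map $V\to L^2(0,1)$ is then compact.

If $1/a\in L^1(0,1)$, this follows from equicontinuity. Otherwise, the cutoffs $\chi_n=\min\{1,(2-n^{-1}\int_0^xa^{-1})^+\}$ vanish near $1$ and satisfy $\int a(\chi_n)_x^2=1/n$. Truncating $\phi$ and multiplying by $\chi_n$ extends the inequality to all $\phi\in V$ supported in some $[x_1,1)$ with $x_1>x_0$. Let $\phi_n\rightharpoonup0$ in $V$ with $\|\phi_n\|_V\le1$. Then $\phi_n\to0$ in $L^2_{\rm loc}(\Omega)$. Applying the inequality to $\phi_n$ times a fixed cutoff gives $\limsup\|\phi_n\|_{L^2(0,1)}^2\le1/\Lambda$. This proves the claim, and the same argument applies at $-1$.

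So if (i) fails, there are $\Lambda>0$ and disjoint intervals tending to an endpoint whose first Dirichlet eigenvalues are at most $\Lambda$. They are slow for the coefficient $Ta$, where $T=e^{-240}/\Lambda$. Rescaling time turns the data $(a,T,M,\alpha)$ into $(Ta,1,TM,\alpha/T)$. Hence Theorem \ref{lower} applies when $m=0$, $M=120/T$ and $\alpha=8e^{240}T$.
\end{proof}

We now show that the bound \eqref{mean} has the right exponential order.

\begin{theorem}\label{count}
Let $a=\nu(1-x^2)^\beta$, with $0\le\beta<2$ and $0<\nu\le1$.
\begin{enumerate}[(i)]
\item Take any $T,\alpha>0$, $m<M$, $\omega$, $y^0\in L^\infty(\Omega)$ and $R\ge1$. There is a partition of $\Omega$ into $N\le C\nu^{-1/2}$ intervals with the following property. Let $\|\eta\|_\infty\le R-1$ and $0<\delta<1$. Let $\xi$ be the step function whose values on these intervals are independent and uniform in $[-\delta,\delta]$. Then $\eta+\xi$ is almost surely regular, and
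\[
\mathbb E\,\#\Sigma(\eta+\xi)\le(C/\delta)^N .
\]
The constant $C$ depends only on $\beta$ and on structural constants.
\item Take the data \eqref{data}. There is $\eta$ with $\|\eta\|_\infty\le\alpha$ such that every target within $L^\infty$-distance $1$ of $\eta$ has at least $2^{\lfloor c\nu^{-1/2}\rfloor}$ local solutions. Here $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\ell=2/(2-\beta)\ge1$. Divide $(-1,0)$ into intervals $I_1,\dots,I_n$ by the points $x_i=-1+(i/n)^\ell$, and divide $(0,1)$ symmetrically. Thus $N=2n$. We have
\[
i^{\ell-1}n^{-\ell}\le|I_i|\le\ell\, i^{\ell-1}n^{-\ell},\qquad \ell\beta=2\ell-2,\qquad a\ge\nu(1+x)^\beta\ \text{ on }(-1,0).
\]
Therefore $\int_{I_i}(x-x_{i-1})a^{-1}\,dx$ is at most $1/((2-\beta)\nu n^2)$ for $i=1$, and at most $\ell^24^{\ell-1}/(\nu n^2)$ for $i\ge2$.

Let $E$ be the space of step functions on this partition. By \eqref{poincare},
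\[
\|\phi-\Pi\phi\|^2\le C_\beta(\nu n^2)^{-1}\|\phi\|_V^2\qquad\text{for all }\phi\in V .
\]
Since $n$ is arbitrary, Assumption \ref{A1} holds. Since $\varepsilon_0$ does not depend on $a$, the space $E$ is fine for some $n\le C\nu^{-1/2}$.

The perturbation $\xi$ is uniformly distributed in a box contained in $E_\eta$. By $n!\ge(n/e)^n$, the volume of this box is
\[
(2\delta)^N\prod_{i=1}^n|I_i|\ge(2\delta)^N(N/2)^{-N/2}e^{-N(\ell-1)/2}.
\]
As $b_N\le(2\pi e/N)^{N/2}$, the assertion follows from Theorem \ref{generic}(ii).

(ii) Since $a\le\nu$, every interval of length $\pi e^M\sqrt\nu$ in $(-\frac12,\frac12)$ is slow. Apply Theorem \ref{lower}, with $c=1/(5\pi e^M)$.
\end{proof}

\begin{example}
For the Budyko--Sellers coefficient $a=\nu(1-x^2)$, the eigenfunctions of $A$ are the Legendre polynomials, with eigenvalues $\nu k(k+1)$. So the polynomials of degree less than $N$ form a fine space as soon as $\nu N(N+1)\ge\varepsilon_0^{-2}$. Add such a polynomial to any bounded target, keeping the norm of the sum below $R$. For almost every choice, the sufficient condition of \cite{KDZ} holds at all local solutions.

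The exceptional targets cannot be removed from Theorem \ref{generic}. Take the data \eqref{data} and $\nu\le c^2$. For the target $0$, we have $y,q\ge0$, so $u=0$ is the only stationary control. The target $\eta$ of Theorem \ref{count}(ii) has at least two. By Theorem \ref{nondeg}(ii), every continuous path from $0$ to $\eta$ in $L^\infty(\Omega)$ contains a target with a degenerate stationary control.
\end{example}

\end{document}
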